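\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Weighted Nearest Neighbor Condensing on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted distance nearest neighbor condensing asks for a smallest subset of a labeled sample which, under suitable multiplicative weights, classifies the whole sample correctly. Without weights, a sorted sample of real numbers can be condensed optimally in linear time. We ask whether the line remains easy once weights are allowed.

We show that it does not. The problem is NP-complete on the line with two labels, and under the Exponential Time Hypothesis the exponent of exhaustive search is optimal up to a constant factor. We then show that this hardness is due entirely to the precision of the weights. We give a polynomial-time exact algorithm for any given list of allowed weights, and prove that for a random sample with bounded density and arbitrary labeling, a list of polynomial size contains a true optimum with high probability.
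\end{abstract}

\section{Introduction}

The nearest neighbor (NN) classifier stores a labeled sample and answers each query with the label of the closest stored point. To reduce its storage, \citet{Hart} proposed to keep only a subset of the sample that still classifies every sample point correctly. Finding a smallest such subset is the NN condensing problem.

\citet{GSW} gave this problem a second degree of freedom. In their weighted distance nearest neighbor (WNN) rule, each retained point has a positive weight, and distances to that point are divided by its weight. They showed that weights can shrink the condensed set from $\Theta(n)$ points to two, at almost no cost in generalization bounds, and they proposed a greedy heuristic. This leaves the question of what weights cost in computation.

The real line is the natural place to isolate this cost. Unweighted condensing is already NP-hard in the plane, but on the line it is solved by a scan from left to right. Weighted Voronoi diagrams on the line are also simple, and have only linearly many cells. One might therefore expect the scan to extend to the weighted rule.

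\paragraph{Our Contribution}
We show that WNN condensing on the line is hard in the worst case and tractable on random samples.

After describing the structure of the rule on the line (Section~\ref{sec:rules}), we prove that deciding whether a sample of integers with two labels can be condensed to $k$ weighted points is NP-complete (Theorem~\ref{thm:hard}). On inputs of length $N$, exhaustive search takes time $N^{O(k)}$, and we rule out time $F(k)N^{o(k)}$ under the Exponential Time Hypothesis (ETH). Unweighted condensing in the \emph{plane} takes time $n^{O(\sqrt k)}$ \citep{Biniaz}, so in this sense adding weights costs more than adding a dimension. The lower bound carries over to every nontrivial normed space, since each contains a line.

We then turn to algorithms (Section~\ref{sec:algorithm}). Given any finite list of allowed point--weight pairs, we find a smallest consistent selection in polynomial time, for any number of labels (Theorem~\ref{thm:list}). As a consequence, in time polynomial in the input length and $1/\gamma$, we condense at least as well as every solution that tolerates $(1+\gamma)$-approximate nearest neighbor search (Corollary~\ref{cor:margin}).

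Finally, we consider independent sample points with bounded densities and arbitrary labels. We prove that with high probability some optimal solution has this tolerance for an inverse polynomial $\gamma$ (Theorem~\ref{thm:random}). On such samples the algorithm returns an exact optimum over all real weights in polynomial time (Corollary~\ref{cor:random}).

\subsection{Related Work}

Unweighted condensing is NP-hard in the plane with three labels \citep{Wilfong} and with two \citep{KKR}. \citet{GKN} studied its approximability in metric spaces, and \citet{Chitnis} gave parameterized lower bounds in fixed dimension. On the line, \citet{BBC} gave a quadratic algorithm and \citet{Biniaz} a linear one. \citet{RW} showed that preserving the entire decision boundary is also a polynomial problem on the line. \citet{GVW} gave algorithms and lower bounds for graph metrics of bounded treewidth; the weights in that work are edge lengths fixed by the input.

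For the WNN rule, the greedy heuristic of \citet{GSW} and its randomized variant by \citet{SSL} fix the weight of each point to be its distance to the nearest point of another label. We know of no published hardness result for WNN condensing, and no published polynomial-time exact algorithm for it on a nontrivial class of samples.

Several of our tools are classical. One-dimensional weighted Voronoi diagrams and their linear size go back to \citet{Aur}, and the count in Lemma~\ref{lem:rings} is the one for the complement of a noncrossing partition \citep{Kreweras}. Our algorithm lifts the weighted diagram to a convex polyhedron, as do \citet{AE}, and uses the dynamic program for polygon triangulations of \citet{Klincsek}. Our random model includes the smoothed analysis of \citet{ST}, for perturbations of bounded support. The plan of proving that random instances tolerate rounding follows \citet{BV}. Their theorem concerns random coefficients of linear forms and does not apply directly here, where a sample point is both a constraint and a candidate for the condensed set.

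\subsection{Preliminaries}

\paragraph{Weighted condensing.}
A sample is a set $S\subset\R$ of $n$ points with labels $l(x)$, not all equal. A solution is a nonempty set $P\subseteq S$ of \emph{prototypes} with weights $w:P\to(0,\infty)$. The weighted distance from $x$ to $p\in P$ is
\[
f_p(x)=\frac{|x-p|}{w(p)} .
\]
We say that $p$ \emph{beats} $q$ at $x$ if $f_p(x)<f_q(x)$. A prototype minimizing $f_p(x)$ is a \emph{nearest prototype} of $x$, and it \emph{owns} $x$ if it is the only one. A solution is \emph{consistent} if every nearest prototype of every $x\in S$ has label $l(x)$. Let $\OPT$ be the least size $|P|$ of a consistent solution.

Consistency is preserved by sufficiently small changes of $w$. Breaking ties by a fixed order on $P$ would give the same optimum, since a small change of the weights simulates such an order.

\paragraph{Margin and spread.}
A solution has \emph{margin} $\gamma$ if
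\[
f_q(x)>(1+\gamma)\min_{p\in P}f_p(x)\qquad\text{for all }x\in S,\ q\in P\text{ with }l(q)\ne l(x).
\]
Equivalently, every $(1+\gamma)$-approximate weighted nearest neighbor of a sample point has the correct label. Let $\OPT_\gamma\ge\OPT$ be the least size of such a solution; note that $P=S$ always qualifies. The \emph{spread} $\Delta$ of $S$ is the ratio of its largest to its smallest interpoint distance.

\section{Weighted rules on the line}\label{sec:rules}

We close the line into an oriented circle by adding the point $\infty$. The ratio $f_q/f_p$ extends continuously to $\infty$, and this determines which prototype beats which there.

\begin{lemma}\label{lem:mono}
For distinct prototypes $p,q$, the ratio $f_q/f_p$ increases strictly from $0$ to $\infty$ along each of the two arcs from $q$ to $p$. In particular, $q$ beats $p$ on an open arc containing $q$.
\end{lemma}

\begin{proof}
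The map $x\mapsto (x-q)/(x-p)$ is a homeomorphism of the circle sending $q$ to $0$ and $p$ to $\infty$. The ratio is a constant multiple of its absolute value.
\end{proof}

Call $w$ \emph{generic} if no two prototypes tie at a sample point or at $\infty$, and no three tie anywhere. This excludes a set of weight vectors of measure zero, so any consistent solution can be made generic. For generic weights, finitely many \emph{breakpoints} cut the circle into open \emph{cells}. Each cell has a single owner, and adjacent cells have different owners. A prototype may own several cells, and it lies in one of them.

A \emph{ring} is a set of $L\ge2$ breakpoints $x_1,\dots,x_L$ for which there are distinct prototypes $q_1,\dots,q_L$ such that
\[
q_1,x_1,q_2,x_2,\dots,q_L,x_L
\]
are in cyclic order, $q_j$ owns the cell ending at $x_j$, and $q_{j+1}$ owns the cell starting at $x_j$. Indices are taken modulo $L$. Two rings \emph{interleave} if some four breakpoints in cyclic order belong to them alternately.

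\begin{lemma}\label{lem:rings}
Suppose that $k\ge2$ prototypes with generic weights have $B$ breakpoints. Then the breakpoints can be partitioned into exactly $B-k+1$ rings, no two of which interleave. In particular, $B\le 2k-2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono}, the cyclic sequence of owners has no subsequence $p,q,p,q$ with $p\ne q$. We prove the claim, by induction on $B$, for every partition of the circle into $B\ge2$ cells with this property in which adjacent owners differ and each owner lies in one of its cells.

If no owner repeats, then $B=k$ and all breakpoints form one ring. Otherwise, choose two cells with the same owner $p$ that have the fewest cells between them, say $j\ge1$. The owners of these $j$ cells are distinct and differ from $p$. None of them owns another cell, as this would give a subsequence $p,q,p,q$. So each lies in its own cell, and the $j+1$ breakpoints bounding these cells form a ring.

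Now give the $j$ cells to $p$, merging them with the two chosen cells. This removes $j$ prototypes and $j+1$ breakpoints. At least two cells remain, since the chosen cells are not adjacent on the other side either, and the hypotheses still hold. By induction the remaining breakpoints form $B-k$ rings. They lie outside the merged cell, so none of these rings interleaves the first.

Finally, each ring has at least two breakpoints, so $B-k+1\le B/2$.
\end{proof}

Once we know which prototype should own each point, it is easy to decide whether suitable weights exist.

\begin{lemma}\label{lem:cycles}
Let $P\subseteq S$ and $o:S\setminus P\to P$. There are weights under which $o(x)$ owns $x$ for every $x\in S\setminus P$ if and only if
\begin{equation}\label{eq:cycle}
\prod_{j=1}^L|x_j-o(x_j)|<\prod_{j=1}^L|x_j-o(x_{j+1})|
\end{equation}
for every cyclic sequence $x_1,\dots,x_L\in S\setminus P$ with $L\ge2$ and distinct $o(x_j)$. For rational samples this can be tested in polynomial time.
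\end{lemma}

\begin{proof}
The requirements are the strict difference constraints
\[
\ln w(q)-\ln w(o(x))<\ln\frac{|x-q|}{|x-o(x)|},\qquad x\in S\setminus P,\quad q\in P\setminus\{o(x)\}.
\]
Such a system is feasible exactly when every simple cycle of its constraint graph has positive length, which is \eqref{eq:cycle}. A shortest path computation tests this exactly, using products of ratios in place of sums of logarithms.
\end{proof}

\section{Hardness of weighted condensing}\label{sec:hard}

In this section we prove that the line is hard, even with two labels.

\begin{theorem}\label{thm:hard}
Given a sample $S\subset\Z$ with two labels and an integer $k$, it is NP-complete to decide whether $\OPT\le k$. On inputs of length $N$ the problem can be solved in time $N^{O(k)}$. Unless ETH fails, it cannot be solved in time $F(k)N^{o(k)}$ for any function $F$.
\end{theorem}

The theorem rests on the following reduction.

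\begin{lemma}\label{lem:reduction}
Given an even $m\ge4$ and nonempty finite sets $A_0,\dots,A_{m-1}\subset\Z$, one can construct in polynomial time a sample $S\subset\Z$ with two labels, such that $\OPT\le2m$ if and only if there are $a_i\in A_i$ with $\sum_i a_i=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:cycles}, the set $P$ and a label-preserving map $o$ form a certificate, so the problem is in NP. By Lemma~\ref{lem:rings}, it suffices to try maps that are constant on each of at most $2k-2$ cyclic intervals. There are $n^{O(k)}$ such pairs $(P,o)$.

For the lower bounds, take an instance of Subset Sum and divide its numbers evenly into $m$ groups. Let $A_i$ be the set of subset sums of group $i$, and subtract the target from every element of $A_0$. With at most one number per group, Lemma~\ref{lem:reduction} gives NP-hardness.

Under ETH, the sparsification lemma of \citet{IPZ} gives a constant $\kappa>0$ such that 3-SAT with $\nu$ variables and clauses in total cannot be solved in time $O(2^{\kappa\nu})$. The textbook reduction turns such a formula into a Subset Sum instance with $O(\nu)$ numbers of $O(\nu)$ bits. For fixed $m$ we obtain $k=2m$ and $N=2^{O(\nu/m)}\nu^{O(1)}$, with absolute constants in the exponents. For a sufficiently large fixed $m$, a running time of $F(k)N^{o(k)}$ would be $O(2^{\kappa\nu})$.
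\end{proof}

The rest of this section proves Lemma~\ref{lem:reduction}. The idea is to count degrees of freedom. A very short gap between points of opposite labels must contain a breakpoint, and this ordinarily uses up one of the $k-1$ free weight ratios. The exception is a gap whose two sides both hold prototypes, and $2m$ prototypes can handle at most $m$ gaps in this way. We will create $3m$ short gaps, so that $2m$ gaps remain for only $2m-1$ ratios. The missing degree of freedom must be supplied by a numerical coincidence, and we arrange that the only one available is a zero sum.

\subsection{Construction}

Add the number $1+m\max\{|a|:a\in\bigcup_iA_i\}$ to each $A_i$. It cannot occur in a zero sum, so we may assume that every $A_i$ contains a positive integer. The index $i$ is taken modulo $m$.

\paragraph{The ring equation.}
For a set $Y=\{y_1<\dots<y_{2L}\}$ with $L\ge2$ and cyclic indices, define
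\[
\Psi(Y)=\sum_{j=1}^{2L}(-1)^j\ln|y_{j+1}-y_j| .
\]
If we multiply the equations $f_{q_j}(x_j)=f_{q_{j+1}}(x_j)$ around a ring, the weights cancel. Hence $\Psi(Y)=0$ when $Y$ consists of the breakpoints and prototypes of a ring. Moreover,
\begin{equation}\label{eq:grad}
\frac{\partial\Psi}{\partial y_j}=(-1)^{j-1}\left(\frac1{y_{j+1}-y_j}+\frac1{y_j-y_{j-1}}\right).
\end{equation}
The bracket is always positive. For $j=1$ and $j=2L$ one of its terms is negative, but that term is the smaller in absolute value.

\paragraph{Anchors.}
Let $V$ consist of the $3m$ integers
\[
s_0<h_0<g_0<s_1<h_1<g_1<\dots<s_{m-1}<h_{m-1}<g_{m-1},
\]
which we call anchors, given by $s_i=6i$, $h_i=6i+1$, and
\[
g_0=4,\qquad g_i=6i+3\quad(1\le i\le m-2),\qquad g_{m-1}=12(m-1).
\]
Let $U_0\subset V$ consist of all the $s_i$ and $g_i$. Then
\[
\Psi(U_0)=\sum_i\ln\frac{|g_i-s_{i+1}|}{|g_i-s_i|}=\ln\tfrac12+\ln2=0 .
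\]
For $U\subseteq V$ of even size at least four, let $\nabla_U\in\mathbb Q^V$ be the gradient of $\Psi$ at $U$, padded with zeros. By \eqref{eq:grad}, its support is exactly $U$. We write the nonzero entries of $\nabla_{U_0}$ as $c(s_i)$ and $-c(g_i)$, where all values of $c$ are positive.

We need a direction in which to move the anchors that preserves $\Psi(U_0)=0$ to first order and destroys every other such equation. That is, we need $v\in\Z^V$ with
\begin{equation}\label{eq:v}
\ip{\nabla_{U_0}}{v}=0,\qquad \ip{\nabla_U}{v}\ne0\quad\text{for all }U\ne U_0 .
\end{equation}
Let $D=(12m)!$. Each $D\nabla_U$ is an integer vector with entries at most $2D$ in absolute value. Put $e=D\nabla_{U_0}$, $Z=50mD^3$, $z=(1,Z,\dots,Z^{3m-1})$, and
\[
v=\ip ee z-\ip ez e .
\]
Then $v$ is computable in polynomial time, and $\ip ev=0$. For $e'=D\nabla_U$ with $U\ne U_0$, we have $\ip{e'}{v}=\ip{e''}{z}$, where $e''=\ip ee e'-\ip e{e'}e$. The integer vector $e''$ is nonzero, because $e$ and $e'$ have different supports. Its entries are at most $48mD^3<Z$ in absolute value, so $\ip{e''}{z}\ne0$. This proves \eqref{eq:v}.

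\paragraph{The sample.}
Let $t>0$ be a small parameter, to be fixed at the end. The point at anchor $u$ with \emph{offset} $\mu$ is
\[
u+t^2v_u+t^3\mu .
\]
Put $K=1+\sum_ic(g_i)$ and $R=\max_i\max_{a\in A_i}K|a|/c(s_i)$. For each $i$, the sample contains the following points.
\begin{center}
\begin{tabular}{c|cc|cc}
anchor & left offsets & label & right offset & label\\ \hline
$s_i$ & $Ka/c(s_i)$ for $a\in A_i$ & $(-1)^i$ & $5R$ & $(-1)^{i+1}$\\
$h_i$ & $-1$ & $(-1)^{i+1}$ & $1$ & $(-1)^i$\\
$g_i$ & $-1$ & $(-1)^i$ & $1$ & $(-1)^{i+1}$
\end{tabular}
\end{center}
The left points at $s_i$ are called \emph{selectors}, and each represents an element of $A_i$. The \emph{cluster} of an anchor is the interval spanned by its points. Its \emph{gap} is the interval between its last left point and its right point.

For now we let $t\to0$. Implied constants may depend on the sets $A_i$, but not on $t$ or on the solution under discussion. Clusters have length $O(t^3)$ and are at least $1/2$ apart.

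Suppose that $Y$ contains one point from the cluster of each $u\in U$, with offset $\mu_u$. Taylor's theorem gives
\[
\Psi(Y)=\Psi(U)+t^2\ip{\nabla_U}{v}+t^3\ip{\nabla_U}{\mu}+O(t^4).
\]
By \eqref{eq:v}, it follows that
\begin{align}
|\Psi(Y)|&=\Omega(t^2) &&\text{if }U\ne U_0,\label{eq:other}\\
\Psi(Y)&=t^3\sum_i\big(c(s_i)\mu_{s_i}-c(g_i)\mu_{g_i}\big)+O(t^4) &&\text{if }U=U_0.\label{eq:main}
\end{align}

\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
We prove both implications for all sufficiently small $t$, and then choose $t$.

\emph{A zero sum gives a solution of size $2m$.}
First place weight $2$ on the anchor $s_0$ and weight $1$ on each other $s_i$. For $1\le i\le m-1$, the point $s_i$ beats $s_0$ exactly on $(4i,12i)$, with ties at the ends. It follows that in this reference configuration, each $s_i$ owns $s_i$ and $h_i$, and the nearest prototypes of $g_i$ are exactly $s_i$ and $s_{i+1}$.

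Now let $\sum_ia_i=0$. Let $r_i$ be the selector representing $a_i$, and let $b_i$ be the right point at $s_i$. These are our $2m$ prototypes. Write $\hat g_i$ and $\hat h_i$ for the points of offset $0$ at $g_i$ and $h_i$. Set $w(r_0)=2$. For $0\le i\le m-2$, choose $w(r_{i+1})$ so that $r_i$ and $r_{i+1}$ tie at $\hat g_i$. For every $i$, choose $w(b_i)$ so that $r_i$ and $b_i$ tie at $\hat h_i$.

As $t\to0$, the positions and weights of both $r_i$ and $b_i$ tend to those of $s_i$ in the reference configuration. So for small $t$, only $r_i$ and $b_i$ can be nearest in the clusters of $s_i$ and $h_i$, and only $r_i,b_i,r_{i+1},b_{i+1}$ can be nearest in the cluster of $g_i$.

Since $w(b_i)/w(r_i)\to1$, the second tie point of $r_i$ and $b_i$ has offset within $o(1)$ of the average of their offsets. This average lies in $[2R,3R]$, so the tie point lies in the gap at $s_i$. By Lemma~\ref{lem:mono}, $b_i$ beats $r_i$ at exactly two sample points, namely $b_i$ and the left point at $h_i$, and $r_i$ beats $b_i$ at all others. Thus the points at $s_i$ and $h_i$ are classified correctly.

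In the cluster of $g_i$, we need only compare $r_i$ with $r_{i+1}$. Let $\lambda_i=\ln(f_{r_i}/f_{r_{i+1}})$. By construction, $\lambda_i(\hat g_i)=0$ for $i\le m-2$. Let $Y$ be the set of all $r_i$ and $\hat g_i$. Then \eqref{eq:main} gives
\[
\lambda_{m-1}(\hat g_{m-1})=\sum_i\lambda_i(\hat g_i)=-\Psi(Y)=-t^3K\sum_ia_i+O(t^4)=O(t^4).
\]
On the cluster of $g_i$, the derivative of $\lambda_i$ tends to $c(g_i)>0$. Hence $\lambda_i$ is negative at offset $-1$ and positive at offset $1$, for every $i$. So $r_i$ owns the left point and $r_{i+1}$ owns the right point. Both labels are correct, including for $i=m-1$ because $m$ is even.

\emph{A solution of size $k\le2m$ gives a zero sum.}
We may assume that the weights are generic. In each of the $3m$ gaps, mark the first breakpoint at which the label of the owner changes. The cell starting there has the label of the right point of the gap. Take the rings of Lemma~\ref{lem:rings}, and call a ring \emph{marked} if all its breakpoints are marked. There are $B-3m$ unmarked breakpoints, so the number of marked rings is at least
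\begin{equation}\label{eq:count}
(B-k+1)-(B-3m)\ge m+1 .
\end{equation}

Consider a marked ring $q_1,x_1,\dots,q_L,x_L$. Its breakpoints lie in distinct clusters. Suppose that $q_j$ lies in the same cluster as $x_j$. Since $q_j$ is a nearest prototype of $x_{j-1}$, which lies in another cluster,
\begin{equation}\label{eq:pinch}
\frac{w(q_{j+1})}{w(q_j)}\le\frac{|x_{j-1}-q_{j+1}|}{|x_{j-1}-q_j|}=O(1).
\end{equation}
The tie at $x_j$ now gives $|x_j-q_{j+1}|=O(|x_j-q_j|)=O(t^3)$, so $q_{j+1}$ lies in the same cluster too. The bound in \eqref{eq:pinch} is then $1+O(t^3)$. The same argument applies with $q_j$ and $q_{j+1}$ exchanged, using $x_{j+1}$. Each breakpoint $x_j$ of a marked ring is therefore of one of two kinds:
\begin{itemize}
\item \emph{pinched}: its cluster contains both $q_j$ and $q_{j+1}$, and $w(q_{j+1})/w(q_j)=1+O(t^3)$;
\item \emph{free}: its cluster contains neither.
\end{itemize}
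Consecutive breakpoints share a prototype, so they cannot both be pinched. Hence a marked ring is either \emph{short}, consisting of one pinched and one free breakpoint, or \emph{long}, with at least two free breakpoints.

Both prototypes of a short ring lie in the cluster of its pinched breakpoint. Each cluster has only one marked breakpoint, so different short rings have disjoint pairs of prototypes. There are thus at most $k/2\le m$ short rings.

For a long ring, the ties at the free breakpoints give
\[
\prod_{x_j\text{ free}}\frac{|x_j-q_j|}{|x_j-q_{j+1}|}
=\prod_{x_j\text{ free}}\frac{w(q_j)}{w(q_{j+1})}
=\prod_{x_j\text{ pinched}}\frac{w(q_{j+1})}{w(q_j)}=1+O(t^3).
\]
Delete each pinched $x_j$ together with $q_{j+1}$, and let $Y$ be the set of remaining breakpoints and prototypes of the ring. Replacing a deleted $q_{j+1}$ by $q_j$ changes the product on the left by a factor of $1+O(t^3)$. Hence $\Psi(Y)=O(t^3)$.

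The set $Y$ has even size at least four. Consecutive points of $Y$ lie in different clusters, and since the clusters are disjoint intervals, all points of $Y$ do. By \eqref{eq:other}, their anchors form the set $U_0$. Breakpoints and prototypes alternate, so the free breakpoints are either the marked breakpoints at all the $g_i$, or those at all the $s_i$. Two long rings would have to be of different types, and would then interleave. So there is at most one long ring.

By \eqref{eq:count}, there are exactly $m$ short rings and one long ring. Every prototype therefore lies in a cluster whose marked breakpoint belongs to a short ring, and so the long ring has no pinched breakpoint. Its set $Y$ satisfies $\Psi(Y)=0$ exactly. As $|\mu_{g_i}|\le1$, equation \eqref{eq:main} yields
\begin{equation}\label{eq:final}
\Big|\sum_ic(s_i)\mu_{s_i}\Big|\le\sum_ic(g_i)+O(t)<K .
\end{equation}
Suppose that the breakpoints of the long ring were at the $s_i$. Each would lie to the right of a selector representing a positive integer, so $c(s_i)\mu_{s_i}\ge K$ for all $i$, contradicting \eqref{eq:final}. So the breakpoints are at the $g_i$, and the prototypes are at the $s_i$.

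The prototype at $s_i$ owns the cell starting at the marked breakpoint of $g_{i-1}$, so it has label $(-1)^i$. It is thus a selector, representing some $a_i\in A_i$. Now \eqref{eq:final} reads $K|\sum_ia_i|<K$, and so $\sum_ia_i=0$.

\emph{Choice of $t$.}
After scaling by a common denominator, the sample points are polynomials in $t$ of degree at most three, with integer coefficients of polynomial bit length. Let $C$ bound the sum of the absolute coefficients of each. The labels do not depend on $t$. So by Lemma~\ref{lem:cycles}, as long as the points are distinct, $\OPT$ is determined by the signs of the polynomials
\[
\prod_j\big(x_j-o(x_j)\big)^2-\prod_j\big(x_j-o(x_{j+1})\big)^2 .
\]
These polynomials, and the differences of two sample points, have integer coefficients bounded by $H=2(2C)^{2n}$. A nonzero polynomial of this kind has no root in $(0,1/(2H+1)]$, since its lowest term dominates there. Hence $\OPT$ has the same value at $t=1/(2H+1)$ as at all smaller $t>0$. We take this $t$, which has polynomial bit length, and scale the sample to integers.
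\end{proof}

\section{Exact algorithm, and its guarantees}\label{sec:algorithm}

The reduction above depends on very finely tuned weights. In this section we show that such tuning is the only obstacle, and that random samples do not require it. Any number of labels is allowed.

\subsection{Algorithm}

\begin{theorem}\label{thm:list}
Given a sample $S\subset\R$ and a list of $M$ allowed pairs $(p,w(p))$ with $p\in S$, one can find a smallest consistent solution made of allowed pairs, or determine that none exists, using $O(M^4n)$ arithmetic operations.
\end{theorem}

A heavy prototype can own cells far from its position, so it is not enough to compare prototypes that are consecutive on the line. We will instead make consistency a local condition on a triangulation.

\paragraph{Roofs.}
Fix a solution $(P,w)$ with $|P|\ge3$. By a \emph{quadratic} we mean a real polynomial of degree at most two. A quadratic $Q$ \emph{touches} $r\in P$ if $Q(r)=w(r)^2$, and is a \emph{roof} if $Q(r)\ge w(r)^2$ for all $r\in P$. For $p\in P$ and $x\ne p$, let
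\[
Q_{p,x}(r)=w(p)^2\,\frac{(r-x)^2}{(p-x)^2}.
\]
This quadratic touches $p$. The inequality $Q_{p,x}(r)\ge w(r)^2$ says that $f_r(x)\ge f_p(x)$. Hence $p$ is a nearest prototype of $x$ if and only if $Q_{p,x}$ is a roof.

Identify each $r\in P$ with the point $(r,r^2)$. Then $P$ is the vertex set of a convex polygon, and quadratics are affine functions on the plane. The sign of $(r-a)(r-b)$ tells on which side of the chord $ab$ the vertex $r$ lies.

In a triangulation of this polygon, each edge $e$ (a side or a diagonal) forms a triangle with one or two vertices, its \emph{apexes}. Let $\cN(e)$ be the set of quadratics $Q$ that touch both ends of $e$ and satisfy $Q(r)\ge w(r)^2$ at each apex $r$. Call $e$ \emph{safe} if
\begin{itemize}
\item[(i)] $\cN(e)$ is nonempty, and
\item[(ii)] $\cN(e)$ contains no quadratic of the form $Q_{p,x}(r)-\tau(r-p)^2$, where $p$ is an end of $e$, $x\in S$, $l(x)\ne l(p)$, and $\tau\ge0$.
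\end{itemize}

Safety depends only on $S$ and on the at most four prototypes at $e$ and its apexes. It can be tested with $O(n)$ operations. Indeed, the quadratics touching both ends form a one-parameter family, on which (i) imposes at most two linear inequalities. In (ii), once $p$ and $x$ are given, the other end of $e$ determines $\tau$.

\begin{lemma}\label{lem:safe}
A solution with at least three prototypes is consistent if and only if its polygon has a triangulation in which every edge is safe.
\end{lemma}

\begin{proof}
Consider any triangulation whose edges all satisfy (i). For a triangle $T$, let $Q_T$ be the quadratic touching its three vertices. Let $e=ab$ be an edge of $T$, and let $Q\in\cN(e)$. Then $Q-Q_T$ is a multiple of $(r-a)(r-b)$ that is nonnegative at the third vertex of $T$. Therefore
\begin{equation}\label{eq:sides}
Q\ge Q_T\text{ on the side of $e$ containing $T$},\qquad Q\le Q_T\text{ on the other side}.
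\end{equation}
We derive two facts.

First, every member $Q$ of every $\cN(e)$ is a roof. Take a vertex $r$ not on $e$, and let $T$ be the triangle at $e$ on the side of $r$. If $r$ is a vertex of $T$, then $Q(r)\ge w(r)^2$ by definition. Otherwise another edge $e'$ of $T$ separates $r$ from $T$. For $Q'\in\cN(e')$, \eqref{eq:sides} gives $Q(r)\ge Q_T(r)\ge Q'(r)$. By induction on the number of vertices on the side of the edge containing $r$, we have $Q'(r)\ge w(r)^2$, as required. The inequality $Q_T(r)\ge Q'(r)$ shows that every $Q_T$ is a roof as well.

Second, a roof $Q$ that touches $p$ and another vertex $q$ must touch a neighbor of $p$ in the triangulation. If $q$ is not itself a neighbor, the segment $pq$ crosses the edge $ab$ of some triangle $T=pab$. The affine function $Q-Q_T$ is zero at $p$, nonpositive at $q$, and nonnegative at $a$ and $b$. So it vanishes at the crossing point, and hence at both $a$ and $b$.

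Now suppose that all edges are safe, but some $p$ is a nearest prototype of a point $x\in S$ with $l(x)\ne l(p)$. Then $Q_{p,x}$ is a roof. Take the largest $\tau\ge0$ for which $Q_{p,x}(r)-\tau(r-p)^2$ is a roof. This roof touches $p$ and another vertex, so it lies in $\cN(e)$ for some edge $e$ at $p$. This contradicts (ii).

Conversely, let the solution be consistent. Take the upper convex hull of the points $(r,r^2,w(r)^2)$ for $r\in P$, triangulate its facets, and project to the plane. This gives a triangulation of the polygon. The plane of each facet is a roof, so every edge satisfies (i). If an edge violated (ii), then by the first fact $Q_{p,x}(r)-\tau(r-p)^2$ would be a roof, and so would $Q_{p,x}$. This contradicts consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Solutions of size at most two are tested directly. For larger ones we search over triangulations, comparing entries of the list by their positions.

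Let $a<b$ be entries, and let $d$ be either an entry outside $[a,b]$ or the symbol $\bot$. Let $G(a,b,d)$ be the least number of vertices strictly between $a$ and $b$ in a triangulated polygon with first vertex $a$ and last vertex $b$, all of whose edges are safe when $d$ counts as an additional apex of $ab$. The symbol $\bot$ means that there is no additional apex. If $d\ne\bot$, we allow the polygon to be the single edge $ab$.

We have $G(a,b,d)=0$ if $d\ne\bot$ and $ab$ is safe with $d$ as its only apex. Otherwise,
\[
G(a,b,d)=\min_c\ \big(1+G(a,c,b)+G(c,b,a)\big),
\]
where $c$ ranges over the entries with $a<c<b$ for which $ab$ is safe with apexes $c$ and $d$, and an empty minimum is $\infty$. The recurrence holds because the triangle $acb$ divides the polygon into two parts, and the safety of an edge in either part depends only on that part and this triangle.

We evaluate the $O(M^3)$ values in increasing order of $b-a$, each with $O(M)$ safety tests. By Lemma~\ref{lem:safe}, the smallest consistent solution with at least three prototypes has size $2+\min_{a<b}G(a,b,\bot)$. It is recovered by tracing back the minima.
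\end{proof}

\citet{GSW} study the learning rule that selects a smallest consistent set when each weight equals the distance to the nearest point of another label. On the line, Theorem~\ref{thm:list} with $M=n$ computes this rule exactly. For unrestricted weights, it gives the following.

\begin{corollary}\label{cor:margin}
For $0<\gamma\le1$, a consistent solution of size at most $\OPT_\gamma$ can be found using $O(n^5\gamma^{-4}\log^4(3\Delta))$ arithmetic operations.
\end{corollary}

\begin{proof}
Take a solution of size $\OPT_\gamma$ with margin $\gamma$, and scale it so that its largest weight is $3\Delta$. At any $x\in S\setminus P$, a prototype of weight at most $1$ has weighted distance at least three times that of the heaviest prototype. So raising all weights below $1$ to $1$ preserves the margin.

Now round each weight down to a power of $1+\gamma$. Each weighted distance is multiplied by a factor in $[1,1+\gamma)$, so the solution remains consistent. Apply Theorem~\ref{thm:list}, allowing for each point all powers of $1+\gamma$ in $[1,3\Delta]$.
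\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no algorithm with this guarantee runs in time polynomial in the input length and $\log(1/\gamma)$. Indeed, for an integer sample of diameter $D$, inequality \eqref{eq:cycle} holds by a factor of at least $1+D^{-n}$ whenever it holds. The proof of Lemma~\ref{lem:cycles} then gives $\OPT_\gamma=\OPT$ as soon as $(1+\gamma)^n<1+D^{-n}$.

\subsection{Random samples}

For a random sample, an inverse polynomial margin costs no prototypes at all.

\begin{theorem}\label{thm:random}
Let $S=\{X_1,\dots,X_n\}$, where the $X_j$ are independent random points of $[0,1]$ whose labels are arbitrary and fixed in advance. Suppose that $X_j$ has density at most $\phi_j$, and let $\phi=\frac1n\sum_j\phi_j$. Then for $0<\gamma\le1$, with probability at least $1-6n^3\phi\sqrt\gamma$,
\[
\OPT_\gamma=\OPT\qquad\text{and}\qquad\Delta\le1/\gamma .
\]
\end{theorem}

There are exponentially many condensed sets, so we cannot take a union bound over them. We use instead the fact that a point and its owner cut the problem into two independent halves, each of which is monotone in the position of the point. This leaves only polynomially many critical positions for each point.

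\begin{proof}
Put $\eta=3n\sqrt\gamma$ and $\rho=\sqrt\gamma/(3n)$, so that $\eta\rho=\gamma$. Let $E$ be the event that all interpoint distances are at least $\eta$. Since $\Pr(|X_i-X_j|<\eta)\le\eta(\phi_i+\phi_j)$, the event $E$ fails with probability at most $n^2\phi\eta$. On $E$ we have $\Delta\le1/\eta\le1/\gamma$.

We introduce the margin one point at a time. A solution is \emph{$j$-firm at $X_i$} if some prototype $p$ with $l(p)=l(X_i)$ satisfies, for every other prototype $q$,
\[
f_q(X_i)>\begin{cases}(1+\gamma)f_p(X_i)&\text{if }i\le j,\\ f_p(X_i)&\text{if }i>j.\end{cases}
\]
This holds automatically when $X_i$ is a prototype. Let $k_j$ be the least size of a solution that is $j$-firm at every sample point. Then $k_0=\OPT$, by passing to generic weights, and $k_n\ge\OPT_\gamma$. So it suffices to show that, with the stated probability, $E$ holds and $k_j\le k_{j-1}$ for all $j$.

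\emph{Critical positions.}
Fix $j$, and condition on all points other than $X_j$. Let $S'$ be the set of these points. Take $p\in S'$ and a component $I$ of $(0,1)\setminus S'$. Removing $p$ and $I$ from the circle leaves two arcs $C_1$ and $C_2$, one at each end of $I$; one of them may be empty. Let $S_\sigma=S'\cap C_\sigma$ for $\sigma=1,2$. Lemma~\ref{lem:mono} gives the following, for any weights.
\begin{quote}
$(*)$ For $q\in S_\sigma$, the ratio $f_q/f_p$ increases as we cross $I$ away from $C_\sigma$, and continues to increase along $C_{3-\sigma}$.
\end{quote}

A \emph{half-solution} on side $\sigma$ consists of $p$, with weight $1$, and a weighted set $P_\sigma\subseteq S_\sigma$, such that $P_\sigma\cup\{p\}$ is $(j-1)$-firm at every point of $S_\sigma$. It \emph{clears} $y\in I$ if $p$ beats every member of $P_\sigma$ at $y$. For $0\le b<n$, let $J(p,I,\sigma,b)$ be the set of $y\in I$ cleared by some half-solution on side $\sigma$ with $|P_\sigma|\le b$.

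By $(*)$, if this set contains $y$, then it contains every point of $I$ beyond $y$ in the direction away from $C_\sigma$. So it is an interval. These intervals do not depend on $X_j$, and they have at most $4n^3$ endpoints in total. Call $X_j$ \emph{bad} if it lies within distance $\rho$ of one of these endpoints. Then
\[
\Pr(X_j\text{ is bad})\le 8n^3\rho\,\phi_j .
\]

\emph{Gaining the margin.}
Suppose that $E$ holds and that $x=X_j$ is not bad. Take a solution $(P,w)$ of size $k_{j-1}$ that is $(j-1)$-firm at every sample point. If $x\in P$, then it is also $j$-firm. Otherwise, let $p$ be the owner of $x$, let $I$ be the component containing $x$, and scale so that $w(p)=1$.

Put $P_\sigma=P\cap S_\sigma$ and $b_\sigma=|P_\sigma|$. Since $p$ owns $x$, property $(*)$ shows that $p$ beats every member of $P_{3-\sigma}$ throughout $S_\sigma$. The owners of the points of $S_\sigma$ therefore lie in $P_\sigma\cup\{p\}$, and this set is a half-solution that clears $x$. So $x\in J(p,I,\sigma,b_\sigma)$ for both values of $\sigma$.

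As $x$ is not bad, the interval $J(p,I,\sigma,b_\sigma)$ also contains the point $y_\sigma$ obtained by moving $x$ a distance $\rho$ toward $C_\sigma$. Choose a half-solution $P'_\sigma\cup\{p\}$ with $|P'_\sigma|\le b_\sigma$ that clears $y_\sigma$. We claim that $P'_1\cup P'_2\cup\{p\}$, which has size at most $k_{j-1}$, is $j$-firm at every sample point.

Let $q\in P'_\sigma$ and $y=y_\sigma$. The points $p,q,y,x$ occur in this order around the circle, in one of its two directions. Ptolemy's identity gives
\[
|x-q|\,|y-p|=|x-p|\,|y-q|+|p-q|\,|x-y| .
\]
All four points lie in $[0,1]$, and $f_q(y)>f_p(y)$, so
\[
\frac{f_q(x)}{f_p(x)}=\frac{f_q(y)}{f_p(y)}\left(1+\frac{|p-q|\,|x-y|}{|x-p|\,|y-q|}\right)>1+\eta\rho=1+\gamma .
\]
This proves $j$-firmness at $x$. By $(*)$, we also have $f_q(z)>(1+\gamma)f_p(z)$ for every $z\in S_{3-\sigma}$. The owner of $z$ in its own half-solution has weighted distance at most $f_p(z)$, so adding $P'_\sigma$ preserves firmness at $z$. The only other sample point is the prototype $p$. This proves the claim, and hence $k_j\le k_{j-1}$.

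Finally, the probability that $E$ fails or some $X_j$ is bad is at most
\[
n^2\phi\eta+8n^4\phi\rho\le6n^3\phi\sqrt\gamma .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:random}
In the setting of Theorem~\ref{thm:random}, given $\phi$ and $0<\delta<1$, one can compute a consistent solution that is optimal with probability at least $1-\delta$, using a number of arithmetic operations polynomial in $n$, $\phi$ and $1/\delta$.

The same holds, with $\ell\phi$ in place of $\phi$, for an i.i.d.\ sample from any distribution on $[0,1]\times\{1,\dots,\ell\}$ whose marginal on $[0,1]$ has density at most $\phi$.
\end{corollary}

\begin{proof}
Put $\gamma=(\delta/(6n^3\phi))^2$. If $\Delta\le1/\gamma$, apply Corollary~\ref{cor:margin}; otherwise return all of $S$. By Theorem~\ref{thm:random}, the output is optimal with probability at least $1-\delta$.

For the second statement, condition on the labels. The points remain independent, and a point whose label has probability $\pi$ has density at most $\phi/\pi$. The expectation of $1/\pi$ over a random label is at most $\ell$. The failure bound of Theorem~\ref{thm:random} is linear in the $\phi_j$, so its expectation is at most $6n^3\ell\phi\sqrt\gamma$.
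\end{proof}

The corollary makes no assumption on the labeling, which may be noisy or may change between every two consecutive points. It also covers any worst-case sample in $[0,1]$, including a rescaled copy of the construction of Section~\ref{sec:hard}, once each point is moved by independent uniform noise of inverse polynomial width.

\section{Conclusions}

Weights turn condensing on the line from a linear-time problem into an NP-complete one, for which exhaustive search is essentially optimal under ETH. The problem becomes polynomial again when the weights come from a given list, when we compete with solutions of inverse polynomial margin, or when the sample is random. The degrees of our polynomials are large, and we have not tried to make the algorithms practical.

Two questions remain open. Our reduction uses exponentially large coordinates, and so does not settle the case of polynomial spread. We also do not know whether there is a polynomial-time approximation scheme for worst-case samples. A factor of $4$ follows from Lemma~\ref{lem:rings}, by keeping both points at every change of label with unit weights. On the other hand, Theorem~\ref{thm:hard} excludes a factor of $1+\varepsilon$ in time $F(\varepsilon)N^{o(1/\varepsilon)}$ under ETH.

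\begin{thebibliography}{99}

\bibitem[Aurenhammer(1986)]{Aur}
F.~Aurenhammer. The one-dimensional weighted Voronoi diagram. \emph{Information Processing Letters}, 22(3):119--123, 1986.

\bibitem[Aurenhammer and Edelsbrunner(1984)]{AE}
F.~Aurenhammer and H.~Edelsbrunner. An optimal algorithm for constructing the weighted Voronoi diagram in the plane. \emph{Pattern Recognition}, 17(2):251--257, 1984.

\bibitem[Banerjee et~al.(2018)]{BBC}
S.~Banerjee, S.~Bhore, and R.~Chitnis. Algorithms and hardness results for nearest neighbor problems in bicolored point sets. In \emph{LATIN}, 2018.

\bibitem[Beier and V\"ocking(2006)]{BV}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4):855--881, 2006.

\bibitem[Biniaz et~al.(2018)]{Biniaz}
A.~Biniaz, S.~Cabello, P.~Carmi, J.-L. De~Carufel, A.~Maheshwari, S.~Mehrabi, and M.~Smid. On the minimum consistent subset problem. arXiv:1810.09232, 2018.

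\bibitem[Chitnis(2022)]{Chitnis}
R.~Chitnis. Refined lower bounds for nearest neighbor condensation. In \emph{ALT}, PMLR 167:262--281, 2022.

\bibitem[Ganian et~al.(2026)]{GVW}
R.~Ganian, M.~Vasilakis, and S.~Wietheger. Improved learning with structure: Fine-grained complexity of minimum consistent subset. arXiv:2607.28240, 2026.

\bibitem[Gottlieb et~al.(2014)]{GKN}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. In \emph{NIPS}, pages 370--378, 2014.

\bibitem[Gottlieb et~al.(2024)]{GSW}
L.-A. Gottlieb, T.~Sharabi, and R.~Weiss. Weighted distance nearest neighbor condensing. In \emph{ICML}, PMLR 235:16153--16166, 2024. arXiv:2310.15951.

\bibitem[Hart(1968)]{Hart}
P.~E. Hart. The condensed nearest neighbor rule. \emph{IEEE Transactions on Information Theory}, 14(3):515--516, 1968.

\bibitem[Impagliazzo et~al.(2001)]{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

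\bibitem[Khodamoradi et~al.(2018)]{KKR}
K.~Khodamoradi, R.~Krishnamurti, and B.~Roy. Consistent subset problem with two labels. In \emph{CALDAM}, 2018.

\bibitem[Klincsek(1980)]{Klincsek}
G.~T. Klincsek. Minimal triangulations of polygonal domains. \emph{Annals of Discrete Mathematics}, 9:121--123, 1980.

\bibitem[Kreweras(1972)]{Kreweras}
G.~Kreweras. Sur les partitions non crois\'ees d'un cycle. \emph{Discrete Mathematics}, 1(4):333--350, 1972.

\bibitem[Rohrer and Weber(2023)]{RW}
J.~Rohrer and S.~Weber. Reducing nearest neighbor training sets optimally and exactly. arXiv:2302.02132, 2023.

\bibitem[Shafaei et~al.(2026)]{SSL}
S.~Shafaei, N.~Shahabi Sani, and C.~Lan. Randomized weighted distance nearest neighbor classification. arXiv:2611.29720, 2026.

\bibitem[Spielman and Teng(2004)]{ST}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3):385--463, 2004.

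\bibitem[Wilfong(1991)]{Wilfong}
G.~Wilfong. Nearest neighbor problems. In \emph{SoCG}, 1991.

\end{thebibliography}

\end{document}
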